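# Sleeved CoClustering for Every Row–Column Trade-off

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A coCluster of sleeve-width $w$ in an $m\times n$ matrix is a submatrix, with at least $\rho m$ rows, whose entries are within $w/2$ of a row effect plus a column effect. A coCluster with rows $I$ and columns $J$ is rated $|I|\beta^{-|J|}$. Melkman and Shaham showed how to match the rating of an optimal coCluster in polynomial time, at twice the sleeve-width, provided $\beta<1/3$ and the optimum has at least $\rho m/\beta$ rows.

We obtain the same guarantee for all fixed $\rho$, $\beta<1$ and $\varepsilon>0$, assuming only that the optimum has at least $(1+\varepsilon)\rho m$ rows. The algorithm rests on a theorem about committees in elections, and it can be made deterministic. It is NP-hard to reduce the factor 2 in the sleeve-width, and NP-hard to dispense with the margin $\varepsilon$.

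More generally, the algorithm lists the column sets of the coClusters that cannot gain a column while keeping more than a $b$-fraction of their rows. For fixed $b<1$ and $\rho\to0$ its Monte Carlo version takes time $mn^{(1+o(1))L}$, with $L=\ln\rho/\ln b$. We show that such a list may need $\Omega(n^{L-1})$ entries.

**General Terms:** Algorithms, Theory.

**Keywords:** coclustering, maximum norm, undominated committees, lower bounds.

## 1. DESCRIPTION OF THE PROBLEM

Let $A$ be an $m\times n$ matrix, for instance the logarithms of the expression levels of $m$ genes in $n$ samples. If some genes respond to a common regulator in some of the samples, the corresponding entries should be close to $R_i+C_j$, where $R_i$ depends only on the gene and $C_j$ only on the sample. Melkman and Shaham [8] formalized the search for such submatrices as follows.

*Definition 1.* For a set $I$ of rows and a set $J$ of columns, the *sleeve-width* is
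$$sw(I,J)=2\min_{R,C}\ \max_{i\in I,\,j\in J}|A_{i,j}-R_i-C_j|.$$

*Definition 2.* Given $0<\rho,\sigma\le1$ and $w>0$, the pair $(I,J)$ is a *coCluster of sleeve-width $w$* if $|I|\ge\rho m\ge2$, $|J|\ge\sigma n\ge2$ and $sw(I,J)\le w$.

*Definition 3.* Given $0<\beta<1$, the *rating* of $(I,J)$ is $|I|\beta^{-|J|}$. A coCluster of sleeve-width $w$ is *optimal* if no coCluster of that sleeve-width has a higher rating.

Let $(I^*,J^*)$ be an optimal coCluster of sleeve-width $w$. Say that an algorithm *captures* $(I^*,J^*)$ if its output includes a coCluster $(I,J^*)$ of sleeve-width $2w$ with $I\supseteq I^*$. Lemma 2.2 and Theorem 2.3 of [8] show that the algorithm RSLEEVE does so with probability at least $1/2$, in time
$$O\big(\sigma^{-1}m\,n^{1+\ln(2/\rho)/\ln(1/(3\beta))}\big),\qquad\text{provided }\beta<\tfrac13\text{ and }|I^*|\ge\rho m/\beta. \tag{1}$$
These conditions are restrictive. The user must be willing to give up over two thirds of the genes for one more sample, and the optimum must have over three times the required number of rows.

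Our main result, Corollary 2.9, captures $(I^*,J^*)$ in polynomial time for any fixed $\rho$, $\beta<1$ and $\varepsilon>0$, provided $|I^*|\ge(1+\varepsilon)\rho m$. It also improves the exponent in the range covered by (1). There, for fixed $\beta$ and $\rho\to0$, the exponent becomes $(1+o(1))\ln(1/\rho)/\ln(1/\beta)$. The lower-order terms are large, however, so for small $\beta$ and moderate $\rho$ the bound (1) remains the better one. Our results are theoretical, and we report no experiments.

The algorithm is given in subsection 2.1 and analyzed in subsections 2.2 and 2.3. Subsection 2.4 removes the randomness. Section 3 contains the lower bounds.

Additive submatrices were studied by Cheng and Church [4], with a mean squared error, and by Wang, Wang, Yang and Yu [15], with a maximum error and exponential running time. The sampling of a logarithmic number of rows comes from the projective clustering algorithm of Procopiuc, Jones, Agarwal and Murali [10], which treats the model without the shifts $R_i$ and needs $\beta<1/2$. For that model Olson and Lyons [9] reached time $O(mn^{1+\ln\rho/\ln\beta})$.

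The unknown shifts are the source of the restriction in (1). RSLEEVE estimates them from a single column, which triples the window that an outside column must be shown to miss. Proposition 3.1 shows that the method really can fail for every $\beta>1/3$. Shaham, Sarne and Ben-Moshe [11], [12] carried it over to lagged data, which we do not treat. The sample size in [12, Theorem 1] retains the factor 3, multiplied by a bound on the density of the cluster in place of $\beta$. Its proof estimates the failure probability for a sample from the whole matrix, although the sample is drawn from the cluster. Proposition 3.1 also shows that, in the unlagged model, low density does not rescue the method.

We replace the single column by a committee of constantly many columns, with the property that every column of $J^*$ lies between members of the committee in most sampled rows. Such a committee exists by a theorem in social choice due to Jiang, Munagala and Wang [7], later sharpened in [1] and [14]. We know of no earlier use of that theorem in coclustering. The last step of our algorithm, which finds the rows once the columns are known, is taken from [8].

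## 2. FINDING COCLUSTERS BY COMMITTEE

### 2.1 The algorithm

We assume that $A$ has integer entries; rational data can be scaled. Fix $0<b<1$ and $0<\eta<1-b$, and put
$$k=\lceil 10/\eta\rceil,\qquad \kappa=(1-\eta)\ln\frac{1-\eta}{b}+\eta\ln\frac{\eta}{1-b}>0 .$$
Let $d$ be the least positive integer such that $nd\,e^{-\kappa d}\le b/2$.

Consider a sequence of rows $D=(i_1,\dots,i_d)$, a sequence of columns $S=(s_1,\dots,s_k)$, and a vector $c\in\mathbb R^k$. For each column $j$ define
$$y_{t,a}(j)=A_{i_t,j}-A_{i_t,s_a}+c_a,\qquad Y_t(j)=\Big[\min_a y_{t,a}(j),\ \max_a y_{t,a}(j)\Big].$$
Let $J(D,S,c)$ be the set of columns $j$ for which some real number belongs to at least $(1-\eta)d$ of the intervals $Y_1(j),\dots,Y_d(j)$.

```
Algorithm CSLEEVE
1: loop ⌈2/ρ^d⌉ times
2:   draw rows D = (i_1,...,i_d) independently and uniformly;
3:   for each S in {1,...,n}^k and each c in Γ(D,S) do
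4:     J ← J(D,S,c);
5:     if |J| ≥ σn then
6:       I ← the rows i for which all of A[i,j] − A[i_1,j], j in J,
             lie in one interval of length 2w;
7:       if |I| ≥ ρm then add (I,J) to the list;
8: return the list;
```
**Figure 1: The committee algorithm**

*Implementation notes.*

1. The set $\Gamma(D,S)$ in line 3 is built as follows. Let $H$ consist of the integers
$$A_{i,s}-A_{i,j}-A_{i',s'}+A_{i',j},\qquad i,i'\in D,\quad s,s'\in S,\quad 1\le j\le n.$$
Then $H=-H$ and $1\le|H|\le nd^2k^2$. The members of $\Gamma(D,S)$ are the vectors $v+\pi/k$ such that $\pi\in\{0,\dots,k-1\}^k$, $v_1=0$, and $v_a-v_{a'}\in H$ for all edges $aa'$ of some spanning tree on $\{1,\dots,k\}$. Enumerating the trees, the differences along their edges, and $\pi$ gives at most $k^{2k}|H|^{k-1}$ vectors.

2. Line 4 is carried out for each $j$ by sorting the $2d$ endpoints of the intervals.

THEOREM 2.1 (after [8]). *Every pair returned by CSLEEVE is a coCluster of sleeve-width $2w$.*

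PROOF. Lines 5 and 7 check the sizes. Take $C_j=A_{i_1,j}$, and let $R_i$ be the midpoint of the interval in line 6. Then $|A_{i,j}-R_i-C_j|\le w$ on $I\times J$. □

### 2.2 Near-optimality of the algorithm

The analysis uses only a local consequence of optimality.

*Definition 4.* A coCluster $(I^*,J^*)$ of sleeve-width $w$ is *$b$-stable* if $sw(I,J^*\cup\{j\})>w$ whenever $j\notin J^*$, $I\subseteq I^*$ and $|I|>b|I^*|$.

LEMMA 2.2. *If $(I^*,J^*)$ is optimal, $\beta\le b<1$ and $b|I^*|\ge\rho m$, then $(I^*,J^*)$ is $b$-stable.*

PROOF. A pair $(I,J^*\cup\{j\})$ violating Definition 4 has more than $\rho m$ rows, so it is a coCluster of sleeve-width $w$. Its rating exceeds $b|I^*|\beta^{-|J^*|-1}\ge|I^*|\beta^{-|J^*|}$, contrary to optimality. □

Fix a $b$-stable coCluster $(I^*,J^*)$ of sleeve-width $w$. Fix also $R^*,C^*$ such that the residuals
$$E_{i,j}=A_{i,j}-R_i^*-C_j^*$$
satisfy $|E_{i,j}|\le w/2$ on $I^*\times J^*$.

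*Definition 5.* A sequence $D=(i_1,\dots,i_d)$ of rows of $I^*$ is *separating* if, for every $j\notin J^*$ and every closed interval $K$ of length $w$, fewer than $(1-\eta)d$ indices $t$ satisfy $A_{i_t,j}-R^*_{i_t}\in K$.

LEMMA 2.3. *The sequence drawn in line 2 is separating with probability at least $\rho^d/2$.*

PROOF. With probability at least $\rho^d$ all its terms are in $I^*$. Conditioned on this event, they are independent and uniform in $I^*$.

Fix $j\notin J^*$. A closed interval of length $w$ contains $A_{i,j}-R_i^*$ for at most $b|I^*|$ rows $i\in I^*$. Otherwise, taking its midpoint as $C_j$ would contradict stability.

Put $x_t=A_{i_t,j}-R^*_{i_t}$ and $q=\lceil(1-\eta)d\rceil$. If an interval of length $w$ contains $q$ of the terms $x_t$, then for some $t$ the interval $[x_t,x_t+w]$ contains at least $q-1$ of the other terms. Condition on $i_t$ and sum over $t$. The probability of this event is at most
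$$d\,\Pr[\mathrm{Bin}(d-1,b)\ge q-1]\ \le\ \frac db\,\Pr[\mathrm{Bin}(d,b)\ge q]\ \le\ \frac db\,e^{-\kappa d}.$$
The last inequality is the Chernoff bound, which applies because $1-\eta>b$. By the choice of $d$, the sum over all $j\notin J^*$ is at most $1/2$. □

If $R^*$ were known, a separating sequence would identify $J^*$ at once. Guessing its $d$ relevant values, with polynomially many choices for each, would take quasi-polynomial time. The following theorem reduces the number of guesses to a constant.

THEOREM 2.4 (Song, Nguyen and Lin [14]; see also [2, Theorem 4]). *Suppose that each of finitely many voters linearly orders a finite set of candidates. For every $k\ge1$ there is a nonempty committee of at most $k$ candidates such that, for every candidate $j$, at most a $5/k$-fraction of the voters prefer $j$ to all members of the committee.*

The earlier bounds $16/k$ [7] and $9.83/k$ [1] would serve as well, with a larger $k$.

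LEMMA 2.5. *If $D$ is separating, there is a sequence $S=(s_1,\dots,s_k)$ of columns of $J^*$ such that $J(D,S,c)=J^*$ for $c=(C^*_{s_1},\dots,C^*_{s_k})$.*

PROOF. Let the candidates be the columns of $J^*$. Each index $t$ supplies two voters. One ranks the columns by decreasing $E_{i_t,j}$ and the other by increasing $E_{i_t,j}$, with ties broken arbitrarily. Let $S$ list the committee of Theorem 2.4, with repetitions if necessary. For every column $j$ of $A$,
$$y_{t,a}(j)=A_{i_t,j}-R^*_{i_t}-E_{i_t,s_a}. \tag{2}$$

Suppose $j\in J^*$. Then (2) reads $y_{t,a}(j)=C_j^*+E_{i_t,j}-E_{i_t,s_a}$. So $C_j^*\notin Y_t(j)$ only if $E_{i_t,j}$ is strictly larger than all the $E_{i_t,s_a}$, or strictly smaller than all of them. In either case one of the two voters of $t$ prefers $j$ to the whole committee. This happens for at most $(5/k)\cdot2d\le\eta d$ indices $t$. Hence $j\in J(D,S,c)$.

Suppose $j\notin J^*$. By (2), any $z\in Y_t(j)$ satisfies $|A_{i_t,j}-R^*_{i_t}-z|\le w/2$. Since $D$ is separating, every $z$ lies in fewer than $(1-\eta)d$ of the intervals. Hence $j\notin J(D,S,c)$. □

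No tolerance in $w$ is available for rounding $c$. Instead we replace $c$ by a vector that preserves all the relevant comparisons.

LEMMA 2.6. *For all $D$, $S$ and $c\in\mathbb R^k$ there is a $c'\in\Gamma(D,S)$ with $J(D,S,c')=J(D,S,c)$.*

PROOF. Closed intervals have a common point exactly when no left endpoint exceeds a right endpoint. Thus $J(D,S,c)$ is determined by the signs, in $\{-,0,+\}$, of the differences $y_{t,a}(j)-y_{t',a'}(j)$. Each difference is the value at $c$ of a function
$$f(x)=x_a-x_{a'}-h,\qquad h\in H.$$
It suffices to find $c'\in\Gamma(D,S)$ at which every such $f$ has the same sign as at $c$.

Start from $v=c$, and maintain the invariant that each $f(v)$ is either zero or of the same sign as $f(c)$. Join $a$ and $a'$ by an edge when $v_a-v_{a'}\in H$. If this graph is disconnected, choose a component. Add to all its coordinates a number of least absolute value that creates an edge leaving the component. By minimality no $f$ passes to the opposite sign, so the invariant is kept. Existing edges are kept too, so the number of components falls.

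When the graph is connected, subtract $v_1$ from all coordinates. Now $v$ is an integer vector of the kind described in implementation note 1. Let $u=c-v$, let $\pi_a$ be the number of coordinates of $u$ that are smaller than $u_a$, and put $c'=v+\pi/k$.

If $f(v)\ne0$, then $|f(v)|\ge1>|f(c')-f(v)|$. So $f(c')$, $f(v)$ and $f(c)$ have the same sign. If $f(v)=0$, then $f(c)=u_a-u_{a'}$ and $f(c')=(\pi_a-\pi_{a'})/k$, and these again have the same sign. □

THEOREM 2.7. *For every $0<b<1$, each $b$-stable coCluster $(I^*,J^*)$ of sleeve-width $w$ is captured by CSLEEVE with probability at least $1/2$.*

PROOF. By Lemma 2.3, the probability that no iteration draws a separating $D$ is at most $(1-\rho^d/2)^{2/\rho^d}\le1/e$. In an iteration that does draw one, Lemmas 2.5 and 2.6 provide $S$ and $c$ for which line 4 gives $J=J^*$. For $i\in I^*$ and $j\in J^*$,
$$\big|A_{i,j}-A_{i_1,j}-(R_i^*-R^*_{i_1})\big|=|E_{i,j}-E_{i_1,j}|\le w .$$
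So line 6 gives $I\supseteq I^*$, and both size tests are passed. Theorem 2.1 completes the proof. □

### 2.3 Running time

We count arithmetic operations, with $\rho$, $b$ and $\eta$ fixed. Write
$$L=\frac{\ln(1/\rho)}{\ln(1/b)},\qquad \theta=\frac{\ln(1/\rho)}{\kappa}+2k-1 .$$

THEOREM 2.8. *CSLEEVE generates at most $n^{\theta}\log^{O(1)}n$ column sets and runs in time $mn^{\theta+1}\log^{O(1)}n$. Each of the following holds for a suitable choice of $\eta$.*

1. *$\theta\le2L+200/(1-b)+1$. For $\rho\le1/2$ this is $O(1+L)$, with an absolute constant.*
2. *$\theta\le L+O(\sqrt{L\ln L})$, for fixed $b$ and $\rho\to0$.*

PROOF. Since $d=\kappa^{-1}\ln n+O(\ln\ln n)$, the outer loop is run $n^{\ln(1/\rho)/\kappa}\log^{O(1)}n$ times. Each iteration examines at most $n^k\cdot k^{2k}(nd^2k^2)^{k-1}$ pairs $(S,c)$. Each pair costs $O(mn+nd\log(2d))$ operations. This proves the first assertion.

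Take $\eta=\tau(1-b)$ with $0<\tau\le1/10$. We have $\eta\le\tau$, $\eta\le\tau\ln(1/b)$ and $-(1-\eta)\ln(1-\eta)\le\eta$. Therefore
$$\ln\frac1b-\kappa=\eta\ln\frac1b-(1-\eta)\ln(1-\eta)+\eta\ln\frac1\tau\ \le\ \tau\Big(2+\ln\frac1\tau\Big)\ln\frac1b ,$$
and so
$$\theta\le\frac{L}{1-\tau(2+\ln(1/\tau))}+\frac{20}{\tau(1-b)}+1 .$$
For part 1 take $\tau=1/10$. When $\rho\le1/2$, also use $1/(1-b)\le1+1/\ln(1/b)\le1+L/\ln2$. For part 2 take $\tau=(L\ln L)^{-1/2}$. □

COROLLARY 2.9. *Fix $\rho,\beta\in(0,1)$ and $\varepsilon>0$, and let $b=\max\{\beta,1/(1+\varepsilon)\}$. Let $(I^*,J^*)$ be an optimal coCluster of sleeve-width $w$ with $|I^*|\ge(1+\varepsilon)\rho m$. With probability at least $1/2$, CSLEEVE returns a coCluster $(I,J^*)$ of sleeve-width $2w$ with $I\supseteq I^*$. Its running time, given by Theorem 2.8, is linear in $m$, polynomial in $n$, and bounded independently of $\sigma$.*

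PROOF. Combine Lemma 2.2 with Theorems 2.7 and 2.8. □

Under the hypothesis $|I^*|\ge\rho m/\beta$ of (1), one can take $b=\beta$.

### 2.4 Extensions

1. *All sleeve-widths at once.* Lines 1–4 do not involve $w$. Hence any column set of a $b$-stable coCluster, of whatever sleeve-width, is generated in line 4 with probability at least $1/2$. In particular, a matrix has at most $n^{\theta}\log^{O(1)}n$ such column sets over all $w$ together.

2. *A deterministic algorithm.* For fixed $\rho$ and $b<1$, all $b$-stable coClusters of sleeve-width $w$ can be captured in deterministic polynomial time, with a larger exponent.

   To see this, place an explicit constant-degree expander on the $m$ rows. It has $m2^{O(M)}$ walks with $M$ terms. By Gillman's bound [6], for any set $Z$ of rows, all but an $O(e^{-\Omega(\xi^2M)})$-fraction of the walks visit $Z$ with frequency within $\xi$ of $|Z|/m$.

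   Choose $0<\xi<\rho$ such that $(b\rho+\xi)/(\rho-\xi)<1-\eta$. Apply the bound to $I^*$ and to the at most $mn$ sets
$$\{i\in I^*:\ 0\le(A_{i,j}-R^*_i)-(A_{i',j}-R^*_{i'})\le w\},\qquad i'\in I^*,\ j\notin J^* .$$
   Each of these has at most $b|I^*|$ rows. Moreover, for any $j\notin J^*$ and any interval $K$ of length $w$, the rows of $I^*$ with $A_{i,j}-R_i^*\in K$ lie in one of them. For a suitable $M=O(\log mn)$, some walk has accurate frequencies for all these sets. Its terms that lie in $I^*$ then form a separating sequence. Lemmas 2.5 and 2.6 hold for sequences of any length, so it suffices to run lines 3–7 on every nonempty subsequence of every walk.

3. *Exact recovery.* Suppose that $(I^*,J^*)$ is $b$-stable and that, for a fixed $b'<1$, no row can be added at sleeve-width $w$ while keeping more than $b'|J^*|$ of its columns. Then $(I^*,J^*)$ itself can be listed in deterministic polynomial time, with no doubling of the sleeve-width. For each generated $J$, apply extension 2, with $\rho=1$ and parameter $b'$, to the transpose of the submatrix formed by the columns in $J$. When $J=J^*$, line 4 generates $I^*$. Pairs of sleeve-width greater than $w$ are then discarded by linear programming.

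## 3. LOWER BOUNDS ON CONSTRUCTED DATA

This section answers four questions about the results above.

1. Could a better analysis of RSLEEVE have reached $\beta>1/3$?
2. Must the sleeve-width be doubled?
3. Is the margin $\varepsilon$ needed?
4. Must the exponent grow like $L$?

Throughout, $\sigma=2/n$ and $0<\rho<1$. For $\lambda\ge1$, a *$\lambda$-solution* is a coCluster of sleeve-width $\lambda w$ rated at least as high as an optimal coCluster of sleeve-width $w$. Capturing an optimal coCluster gives a 2-solution. We use three observations.

First, the profiles cancel in an alternating sum, so for $i,i'\in I$ and $j,j'\in J$,
$$|A_{i,j}-A_{i,j'}-A_{i',j}+A_{i',j'}|\le2\,sw(I,J). \tag{3}$$

Second, an entry can be *blocked* by giving it the value $W2^{in+j}$, where $W$ is an integer greater than $2\lambda w+9$. All unblocked entries below have absolute value at most 3. A nonempty signed sum of distinct powers of 2 is nonzero. Hence, by (3), a submatrix of sleeve-width at most $\lambda w$ with at least two rows and two columns contains no blocked entry.

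Third, fix an integer $g$ with $\beta^g<\rho$. If a coCluster $(I,J)$ is rated at least as high as a coCluster $(I',J')$, then $m\beta^{-|J|}\ge\rho m\beta^{-|J'|}$, so
$$|J|>|J'|-g. \tag{4}$$

### 3.1 Existence of discriminating sets

To produce $J^*$, RSLEEVE needs a column $s\in J^*$ and a *discriminating set* $D\subseteq I^*$, which must satisfy $sw(D,\{s,j\})>w$ for all $j\notin J^*$.

PROPOSITION 3.1. *Let $1/3<\beta<1$, $m\ge6$ and $\rho=6\beta/m$. There is a matrix with $m$ rows and an optimal coCluster $(I^*,J^*)$, with $|I^*|=6=\rho m/\beta$, that has no discriminating set for any $s\in J^*$.*

PROOF. Let $w=2$, let $I^*$ be the first six rows, and block all other rows. On $I^*$, let $J^*$ consist of 20 copies of each of the 20 vectors in $\{-1,1\}^6$ with sum zero. For each such vector $s$ add an outside column $j(s)$. It equals $3$ in two rows where $s=1$, equals $-3$ in two rows where $s=-1$, and is zero in the remaining two.

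On $I^*$ the columns $s$ and $j(s)$ differ by at most 2. Taking their average as $R$, and $C=0$, gives $sw(I^*,\{s,j(s)\})\le2$. So no set discriminates.

Clearly $sw(I^*,J^*)\le2$. A higher-rated coCluster $(I,J)$ would have $I\subseteq I^*$ and more than 400 of the 420 columns. It would therefore contain an outside column and a copy of each of the 20 vectors. For distinct $i,i'\in I$, a vector with entries $1$ and $-1$ in these rows forces $R_i\ge R_{i'}$. Hence $R$ is constant on $I$. The outside column then varies by at most 2 on $I$, so $|I|\le2<\rho m$, a contradiction. □

### 3.2 Doubling of the sleeve-width

THEOREM 3.2. *Fix $0<\beta<1$, $0<\rho<\rho'<1$ and $1\le\lambda<2$. It is NP-hard to find a $\lambda$-solution, even if every optimal coCluster has at least $\rho'm$ rows.*

PROOF. We adapt a familiar encoding of independent sets in the maximum norm, cf. [13]. Take a graph with at least one edge. Add isolated vertices until its number of vertices $m$ and its independence number $\alpha$ satisfy $\alpha\ge\rho'm$ and $\rho m\ge2$.

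The rows are the vertices, and $w=1$. For each edge $uv$, take $g$ copies of the column with $1$ in row $u$, $-1$ in row $v$ and $0$ elsewhere, and $g$ copies of its negative.

On an independent set each column varies by at most 1. So a maximum independent set, with all $n$ columns, is a coCluster of sleeve-width 1. By (4), a $\lambda$-solution $(I,J)$ contains a copy of every column. If $I$ contained an edge, the two columns of that edge would give an alternating sum of 4, and $sw(I,J)\ge2$ by (3). Thus $I$ is independent, and its rating forces $|I|\ge\alpha$. This applies in particular to the optimal coClusters, so they have at least $\rho'm$ rows. □

### 3.3 Margin in the number of rows

THEOREM 3.3. *Fix $\beta,\rho\in(0,1)$ and any $\lambda\ge1$. If the optimal coClusters are allowed to have as few as $\lceil\rho m\rceil$ rows, it is NP-hard to find a $\lambda$-solution.*

PROOF. We ask whether a graph with $N$ vertices and $M$ edges has an $r$-clique, where $3\le r\le N-2$. Put
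$$m=\Big\lceil \frac{M}{1-\rho}+\frac1\rho\binom r2\Big\rceil,\qquad z=\lceil\rho m\rceil-\binom r2 .$$
Then $z\ge0$ and $M+z\le m$. Each vertex gets $g$ columns. Each edge gets a row, blocked in the columns of its endpoints and zero elsewhere. Add $z$ zero rows, and block the remaining rows entirely.

An $r$-clique gives a zero coCluster with $\lceil\rho m\rceil$ rows and $g(N-r)$ columns. By (4), a $\lambda$-solution then contains columns of at least $N-r$ vertices. It also contains at least $\binom r2$ edge rows. The endpoints of these edges lie among the at most $r$ other vertices, so the edges form an $r$-clique. □

### 3.4 Size of the exponent

We need a standard family of almost independent sets, obtained by polynomial hashing, cf. [16].

LEMMA 3.4. *Fix an integer $r\ge1$ and a rational $0<p<1$. For large $N$ one can construct, in time $N\log^{O(1)}N$, subsets $Z_1,\dots,Z_N$ of a set of size $m=\log^{O(1)}N$, with $m\to\infty$, such that any $u\le r+1$ of them have $(p^u+o(1))m$ common elements, uniformly as $N\to\infty$.*

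PROOF. Take a prime $q=\Theta(\log^2N)$. Let $f_v$ be the polynomial over $\mathbb F_q$ whose coefficients are the binary digits of $v$. The elements are the $q^{r+2}$ pairs $(x,h)$, where $x\in\mathbb F_q$ and $h$ is a polynomial of degree at most $r$. Put $(x,h)$ in $Z_v$ if $h(f_v(x))\in\{1,\dots,\lfloor pq\rfloor\}$.

For $u$ distinct indices, the values $f_v(x)$ are distinct for all but $\binom u2\log_2N=o(q)$ points $x$. At each remaining point, their images under a random $h$ are independent and uniform. □

THEOREM 3.5. *Fix $b,\rho\in(0,1)$ with $L=\ln\rho/\ln b>2$, and let $r=\lceil L\rceil-1$. For all large $n$ there is a matrix with $n$ columns and $\log^{O(1)}n$ rows in which every set of $r$ columns is the column set of a $b$-stable coCluster. Hence any algorithm with the guarantee of Theorem 2.7 returns, on this matrix, a list of expected length $\Omega(n^{L-1})$.*

PROOF. Since $r<L$, we can choose $p$ with $\rho^{1/r}<p<b$. Apply Lemma 3.4 with $N=n$. Let column $j$ be zero on $Z_j$ and blocked elsewhere.

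For $|J|=r$, the set $I=\bigcap_{j\in J}Z_j$ has $(p^r+o(1))m\ge\rho m$ rows, and $sw(I,J)=0$. For $j\notin J$ we have $|I\cap Z_j|=(p+o(1))|I|<b|I|$. So any subset of more than $b|I|$ rows of $I$ meets a blocked entry of column $j$, and $(I,J)$ is $b$-stable. Each of the $\binom nr$ column sets must be listed with probability at least $1/2$. □

Thus the leading term $L$ in part 2 of Theorem 2.8 is best possible for listing. If only one solution is wanted, a lower bound of the same order follows from the Exponential Time Hypothesis (ETH).

We use the following consequence of ETH: there is a $c_0>0$ such that, for every sufficiently large fixed $r$, $r$-cliques in graphs with $N$ vertices cannot be detected in time $O(N^{c_0r})$. This is the bound of Chen, Huang, Kanj and Xia [3]. In the form stated, it follows from the reduction in [5, Chapter 14] from 3-coloring on $\nu$ vertices to $r$-clique on at most $r3^{\lceil\nu/r\rceil}$ vertices.

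THEOREM 3.6. *Assume ETH. There are absolute constants $c_1,L_0>0$ with the following property. Fix $\beta,\rho\in(0,1)$ with $L=\ln\rho/\ln\beta\ge L_0$, and any $\lambda\ge1$. No deterministic algorithm finds a $\lambda$-solution in time $O(B^{c_1L})$ on inputs of $B$ bits, even if every optimal coCluster has at least $\rho m/\beta$ rows. Under the randomized ETH the same holds for Monte Carlo algorithms.*

PROOF. Let $r=\lceil L\rceil-2$, so that $\rho^{1/(r+1)}<\beta$. A rational $p$ slightly smaller than $\rho^{1/(r+1)}$ satisfies
$$p^{r+1}<\rho<\beta p^r .$$
Given a graph with $N$ vertices, take the sets of Lemma 3.4. Each edge $uv$ gets $g$ columns, zero on $Z_u\cap Z_v$ and blocked elsewhere. The matrix has $O(N^5)$ bits. Since $p^{r+1}<\rho$, for large $N$ the edges represented in any coCluster of sleeve-width $\lambda w$ span at most $r$ vertices.

Suppose the graph has an $r$-clique. It gives a zero coCluster with $g\binom r2$ columns. By (4), every $\lambda$-solution represents at least $\binom r2$ edges, and these must form an $r$-clique. An optimal coCluster is a $\lambda$-solution, and it contains all $(p^r+o(1))m\ge\rho m/\beta$ rows common to the sets of its clique. So the condition on optimal coClusters holds.

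We can therefore decide whether there is an $r$-clique by running the supposed algorithm for its allotted time and checking its output. This takes $O(N^{5c_1L})+N^{O(1)}$ time, where the second exponent is an absolute constant. For $c_1=c_0/10$ and large $L_0$, this is $O(N^{c_0r})$, a contradiction. □
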